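# Roughness penalties for wave functions: a convex estimate and a conditional limit on polynomial-time smoothing

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density is to be estimated from $N$ observations. It is the squared modulus of a real or complex wave function whose coefficients, in a known but arbitrary orthonormal system, have bounded roughness $\sum m^{2s}|\gamma_m|^2$. With unlimited computation the best squared Hellinger risk, in the least favourable system, is of order $N^{-2s/(2s+1)}$. We show that penalized likelihood over density matrices, which takes polynomial time, attains this order in every system when $s<\frac12$, and attains the slower order $N^{-(2s+1)/(2s+3)}$ when $s>\frac12$. If a conjectured barrier for clustering two normal components holds, then no polynomial-time estimator that takes the system as input has a better exponent for all systems, whatever the form of its output. For mixtures of wave functions the same orders are optimal in the least favourable system, and this needs no conjecture. With $r$ terms and no penalty there is a corresponding conditional gap, between $r/N$ and $\min\{(r/N)^{1/2},r^2/N\}$, up to arbitrarily small powers. The unfavourable systems are specially constructed and depend on $N$.

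## 1. INTRODUCTION

Good & Gaskins (1971) estimated a density by writing it as a square, expanding the root in an orthonormal system, and subtracting a quadratic roughness penalty from the log likelihood. In their last section they turned to the oscillating densities that interference produces. For these they proposed a complex wave function, expanded for instance in the eigenfunctions of the relevant Schrödinger equation. The same model now appears in quantum state tomography, in the amplitude analysis of scattering data, and in kernel methods of machine learning.

Its attraction is economy: $r$ coefficients describe densities whose linear span can have dimension about $r^2$. Its difficulty is that the observations do not show the sign or phase of the wave function, so the score can have many local maxima. Good & Gaskins used an iteration that converged in their examples. We ask how much of the economy any efficient algorithm can secure.

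The answer depends on the smoothness $s$. For $s<\frac12$ the unknown phase costs nothing. For $s>\frac12$ a convex form of the method attains the exponent $(2s+1)/(2s+3)$ in place of the classical $2s/(2s+1)$. For example, when $s=2$ it attains $5/7$ in place of $4/5$. Our main result is a reduction showing that the loss is not a defect of this particular method. Any polynomial-time estimator with a better exponent in all systems would detect two normal clusters in $d$ dimensions from $d^{2-\epsilon}$ observations, for some $\epsilon>0$, which is conjectured to be impossible.

## 2. THE BASIC APPROACH

A *system* is a finite or infinite orthonormal sequence $\phi_1,\phi_2,\ldots$ of real or complex functions on a measure space. It need not be complete. A *wave function* is $\psi=\sum\gamma_m\phi_m$ with $\sum|\gamma_m|^2=1$, and its density is $f=|\psi|^2$. Its roughness is

$$\Phi=\sum\lambda_m|\gamma_m|^2\qquad(0<\lambda_1\le\lambda_2\le\ldots).\tag{1}$$

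A positive definite quadratic penalty with discrete spectrum takes this form in its own eigenfunctions.

The problem becomes convex if the coefficients may be vectors in $\ell^2$. Put

$$\Psi=\sum\gamma_m\phi_m,\qquad \sum\|\gamma_m\|^2=1,\qquad f=\|\Psi\|^2,\qquad\Phi=\sum\lambda_m\|\gamma_m\|^2.$$

Such an $f$ is a *mixture* of densities of wave functions. Both $f$ and $\Phi$ depend linearly on the *density matrix* $\rho_{ml}=\gamma_l^*\gamma_m$, and we write them as $f_\rho$ and $\Phi(\rho)$.

Keep the first $r$ terms, so that $\rho$ ranges over the nonnegative definite Hermitian $r\times r$ matrices of trace 1. Given independent observations $x_1,\ldots,x_N$ and a coefficient $\kappa>0$, the score

$$\omega(\rho)=\sum_i\log f_\rho(x_i)-\kappa\Phi(\rho)\tag{2}$$

is concave. Observations at which $\phi_1,\ldots,\phi_r$ all vanish are omitted from the sum. A *convex estimate* is any $\hat f=f_{\hat\rho}$ whose score is within 1 of the maximum.

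We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The *risk* is $Eh^2(\hat f,f_0)$, where $f_0$ is the true density. For $\lambda_m=m^{2s}$, let $\mathcal P_s$ be the class of densities of wave functions with $\Phi\le2$, and let $\mathcal M_s\supset\mathcal P_s$ be the corresponding class of mixtures. The letters $C,c$ denote positive absolute constants, and $C_s,c_s$ may depend on $s$.

Algorithms may be randomized. Each arithmetic operation, comparison, real power, and draw of a uniform or normal variate counts as one step. In the computational lower bounds the sample space is finite and carries counting measure. A *polynomial-time estimator* is then given the sample and the whole table of values $\phi_m(x)$. It returns any probability vector, in a number of steps polynomial in $N$ and the size of the table.

## 3. RATES OF CONVERGENCE

We first state the one conjecture that is used. Let $w_1,\ldots,w_M$ be vectors in $R^d$. In the *unclustered* case they are independent and standard normal. In the *clustered* case a unit vector $u$ is drawn uniformly, and given $u$ the $w_j$ are independent. The part of $w_j$ orthogonal to $u$ is standard normal, and independently of it

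$$u'w_j=\pm\mu+\sigma z_j,\qquad\sigma^2=d^{-3},\quad\mu^2=1-\sigma^2,\tag{3}$$

with a fair sign and a standard normal $z_j$.

**CLUSTERING HYPOTHESIS.** *For no $\epsilon\in(0,1)$ is there a polynomial-time test between the two cases, with $M=\lceil d^{2-\epsilon}\rceil$, whose error probabilities both tend to zero as $d\to\infty$.*

This is a testing form of the gap conjectured by Davis, Díaz & Wang (2021). It is supported by the lower bounds of Ghosh et al. (2020) and Mao & Wein (2021); see also Appendix B. Lattice reduction solves the problem when $\sigma$ is exponentially small (Diakonikolas & Kane, 2022; Zadik et al., 2022), but is not known to do so for the $\sigma$ in (3).

**THEOREM 1.** *Let $s>0$.*

*(a) In every system some estimator has risk at most $C_sN^{-2s/(2s+1)}$ throughout $\mathcal P_s$. For each $N$ there is a system in which every estimator has maximum risk at least $c_sN^{-2s/(2s+1)}$ over $\mathcal P_s$.*

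*(b) With the choices of $r$ and $\kappa$ in §5, a convex estimate can be computed in polynomial time. In every system its risk throughout $\mathcal M_s$ is at most*

$$C_sN^{-2s/(2s+1)}\quad(s<\tfrac12),\qquad C_sN^{-(2s+1)/(2s+3)}\quad(s>\tfrac12),\tag{4}$$

*and at most $CN^{-1/2}\log(eN)$ when $s=\frac12$. For $s\ne\frac12$ and each $N$ there is a system in which every estimator has maximum risk over $\mathcal M_s$ of at least the order (4).*

*(c) Assume the clustering hypothesis, and let $s>\frac12$ and $\eta>0$. No polynomial-time estimator has risk*

$$O\big(N^{-(2s+1)/(2s+3)-\eta}\big)$$

*uniformly over $\mathcal P_s$ and over all systems. This remains so if the systems and the wave functions are required to be real.*

*(d) Suppose that a polynomial-time estimator always returns the coefficients of a single wave function, and that for some $\eta>0$ its risk is $O(N^{-\eta})$ uniformly over $\mathcal P_s$ and over all complex systems. Then an NP-complete problem has a randomized polynomial-time algorithm.*

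**THEOREM 2.** *Consider systems of $r\ge3$ functions, with no restriction on roughness.*

*(a) In every such system some estimator has risk at most $Cr\log(eN)/N$ for all wave functions.*

*(b) A convex estimate with constant penalty takes polynomial time. In every such system, for all wave functions and mixtures, its risk is at most*

$$C\min\{(r/N)^{1/2},\ r^2\log(e+N/r^3)/N\}.$$

*For each $r$ and $N$ there is a system in which every estimator has maximum risk over mixtures at least $c\min\{1,(r/N)^{1/2},r^2/N\}$.*

*(c) Assume the clustering hypothesis. Let $q>1$, $\eta>0$ and $N=\lceil r^q\rceil$. No polynomial-time estimator has risk at most*

$$r^{-\eta}\min\{(r/N)^{1/2},r^2/N\}$$

*for all large $r$, all real systems and all real wave functions.*

Thus, under the hypothesis and in the worst system, knowing that there is only one wave function does not improve the exponent available to an efficient algorithm.

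The upper bounds in the two parts (a) are classical. If a class can be covered by $\exp(N\varepsilon^2)$ Hellinger balls of radius $\varepsilon$, where $N\varepsilon^2\ge1$, then some estimator has risk at most $C\varepsilon^2$ (Birgé, 1983). Now $h(|\psi_1|^2,|\psi_2|^2)\le\|\psi_1-\psi_2\|$. The logarithm of the covering number is at most $C_s\varepsilon^{-1/s}$ for the ellipsoid $\Phi\le2$ (Kolmogorov & Tikhomirov, 1959), and at most $2r\log(3/\varepsilon)$ for the unit sphere of $\mathbb C^r$. The remaining assertions are proved in §§5–9.

## 4. COMPARISON WITH OTHER METHODS

Earlier theory for the estimate of Good & Gaskins mostly concerns a positive root. De Montricher, Tapia & Thompson (1975) proved existence and uniqueness under that constraint, and showed that dropping it changes the estimate for the second-derivative penalty. Klonias (1982) and Eggermont & LaRiccia (1999) obtained consistency and rates for the first-derivative penalty. Kozdoba, Perets & Mannor (2023) proved consistency for multivariate Sobolev penalties, with the root positive at the observations.

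The convex relaxation is not new. It is maximum likelihood tomography (Hradil, 1997), and it has been used for densities by Fushiki, Horiuchi & Tsuchiya (2006) and Marteau-Ferey, Bach & Rudi (2020). Rudi & Ciliberto (2021) showed that such models nearly attain the minimax $L^2$ rate with Gaussian kernels. Candès, Strohmer & Voroninski (2013) showed that the relaxation costs little in phase retrieval with random measurements. These guarantees use special properties of the system, whereas ours uses only orthonormality. We have not found the exponent $(2s+1)/(2s+3)$ in that literature.

Exact phase retrieval and maximum likelihood over single wave functions are NP-hard (Fickus et al., 2014; Meiburg, 2023), and Theorem 1(d) is a simple statistical form of this fact. Such results leave open what can be done by an estimator that may leave the model. That is the subject of the two parts (c). Nietner (2023) and Chen et al. (2025) give hardness results for learning quantum systems of exponentially large dimension. Our algorithms may spend time polynomial in the dimension.

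The plan of turning an estimator into a test of a hard random problem follows Daniely, Linial & Shalev-Shwartz (2014). The closest argument that we know is that of Buhai, Ding & Tiegel (2024), who plant a direction of small variance in the design of a sparse regression. We plant a wave function of nearly constant modulus. That such a vector can stay hidden among nearly $d^2$ quadratic equations was suggested to us by Ghosh et al. (2020) and Hsieh & Kothari (2022).

## 5. CHOICE OF THE ROUGHNESS PENALTY

The values of $r$ and $\kappa$ are chosen from the following inequality, which makes no assumption about the true density.

**THEOREM 3.** *Put*

$$\nu_m=\frac{N}{m\kappa\lambda_m},\qquad K=\sum_{m=1}^r m\log(1+\nu_m).\tag{5}$$

*For every system, every density $f_0$ and every $N$, a convex estimate satisfies*

$$Eh^2(\hat f,f_0)\le C\inf_\rho\Big\{h^2(f_\rho,f_0)+\frac{\kappa\Phi(\rho)}N\Big\}+\frac{C(1+K)}N.\tag{6}$$

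In $K$ the $m$th coefficient is counted $m$ times, each time with $1/m$ of its signal-to-noise ratio. The new exponent comes from this.

*Proof.* Fix $\rho_*$, and put $f_*=f_{\rho_*}$, $h_*=h(f_*,f_0)$ and $S=\{x:0<f_0\le4f_*\}$. Let $P$ denote integration against $f_0$. For $f=f_\rho$ define, with $0/0=0$,

$$\tau=\frac{f-f_*}{f+f_*},\qquad\tau_S=\tau1_S,\qquad\Delta=\int\frac{(f-f_*)^2}{f+f_*}.$$

Then $|\tau|\le1$ and

$$h^2(f,f_*)\le\Delta,\qquad \int f_*\tau=-\tfrac12\Delta,\qquad \int f_*\tau^2\le\Delta.$$

Considering $S$ and its complement separately, we find that $|f_01_S-f_*|\le3|\sqrt{f_0}-\sqrt{f_*}|\sqrt{f_*}$. The Cauchy–Schwarz inequality therefore gives

$$P\tau_S\le-\tfrac12\Delta+3h_*\sqrt\Delta\le-\tfrac14\Delta+9h_*^2,\qquad P\tau_S^2\le4\Delta.\tag{7}$$

Off $S$ we have $f_0\le4(\sqrt{f_0}-\sqrt{f_*})^2$. So the number $n_0$ of observations outside $S$ has mean at most $4Nh_*^2$.

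Compare $\hat\rho$ with $\frac12(\hat\rho+\rho_*)$, as is usual for convex models (van de Geer, 2000; see also Baraud & Birgé, 2018). A circumflex denotes evaluation at $\hat\rho$. Since $\log\{2\hat f/(\hat f+f_*)\}=\log(1+\hat\tau)\le\hat\tau$,

$$\sum_i\hat\tau_S(x_i)+n_0\ge\tfrac12\kappa\{\Phi(\hat\rho)-\Phi(\rho_*)\}-1.$$

Together with (7) this gives

$$\tfrac18N\hat\Delta\le1+n_0+9Nh_*^2+\tfrac12\kappa\Phi(\rho_*)+V,\tag{8}$$

where

$$V=\sup_\rho\Big[\sum_i\{\tau_S(x_i)-P\tau_S\}-\tfrac1{32}NP\tau_S^2-\tfrac12\kappa\Phi(\rho)\Big].$$

We now use the symmetrization of Liang, Rakhlin & Sridharan (2015). With $g=\tau_S+\tau_S^2/64$, the bracket equals

$$\sum_i\{g(x_i)-Pg\}-\tfrac1{64}\Big\{\sum_i\tau_S^2(x_i)+NP\tau_S^2\Big\}-\tfrac12\kappa\Phi(\rho).$$

Replace $P$ by an independent copy of the sample, which can only increase the expected supremum. Attach fair signs to the differences and separate the two samples. By Jensen's inequality the signs may then be replaced by $c_0Z_i$, where $c_0=(\pi/2)^{1/2}$ and the $Z_i$ are independent standard normal variables. Since $\tau_S^2/64\ge g^2/70$, we obtain $EV\le2EX$, where

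$$X=\sup_\rho\Big[c_0\sum_iZ_ig(x_i)-\tfrac1{70}\sum_ig^2(x_i)-\tfrac14\kappa\Phi(\rho)\Big].\tag{9}$$

Only observations in $S$ contribute to (9). For these $g(x_i)=G(t_i)$, where

$$t_i=\Big\|\sum_mv_{im}\gamma_m\Big\|,\qquad v_{im}=\phi_m(x_i)/\sqrt{f_*(x_i)},$$

and $G$ is obtained by putting $\tau=(t^2-1)/(t^2+1)$ in $\tau+\tau^2/64$. This function is bounded and $|G'|\le2$.

Let $A=\{m\le r:\nu_m>1\}$. Put $a_m=N/m$ on $A$ and $a_m=\frac14\kappa\lambda_m$ off $A$. Appendix A proves that, given the sample,

$$E_ZX\le\sum_{m\in A}m\{2+60\log(841\nu_m)\}+4\sum_ma_m^{-1}\sum_i|v_{im}|^2.\tag{10}$$

Since $f_0\le4f_*$ on $S$, we have $E\sum_i|v_{im}|^2\le4N$. Hence

$$EX\le\sum_{m\in A}m\{18+60\log(841\nu_m)\}+64\sum_{m\notin A}m\nu_m\le CK.$$

Take expectations in (8) and use $h^2(\hat f,f_0)\le2\hat\Delta+2h_*^2$. This proves (6). ∎

*Upper bounds in Theorem 1(b).* Take $r=\lceil N^{1/(2s+1)}\rceil$, or all the terms if there are fewer. For $f_0\in\mathcal M_s$ the omitted coefficients have total square at most $2(r+1)^{-2s}$. We may suppose this to be less than 1, since otherwise the assertion is trivial. Truncating and renormalizing gives a matrix $\rho_*$ with $h_*^2\le4N^{-2s/(2s+1)}$. Also $\Phi(\rho_*)\le2$, because the omitted $\lambda_m$ are the largest.

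If $s\le\frac12$, take $\kappa=N^{1/(2s+1)}$. Then $K\le(N/\kappa)\sum_{m\le r}m^{-2s}$. This is at most $C_s\kappa$ when $s<\frac12$, and at most $C\kappa\log(eN)$ when $s=\frac12$.

If $s>\frac12$, take $\kappa=D^2$, where $D=N^{1/(2s+3)}$, so that $\nu_m=(D/m)^{2s+1}$. Each term of $K$ with $m\le D$ is at most $(2s+1)m\log(2D/m)\le(2s+1)D$. The other terms sum to at most $D^{2s+1}\sum_{m>D}m^{-2s}\le C_sD^2$. So $K\le C_s\kappa$.

In each case (6) gives the stated bound.

*Upper bound in Theorem 2(b).* With all $\lambda_m=1$ the penalty is constant, so (6) holds for every $\kappa$ at once. The choice $\kappa=(rN)^{1/2}$ gives $K\le\kappa$. The choice $\kappa=r^2$ gives $K\le r^2\log(1+N/r^3)$, because $m\log(1+x/m)$ increases with $m$.

## 6. METHOD OF CALCULATION

Put $\Omega=1+N\log r+\kappa\lambda_r$. Since $f_\rho\le rf_{I/r}$, we have $\max\omega-\omega(I/r)\le\Omega$. With $t=2+2r\log(2\Omega)$, define

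$$F(\rho)=-t\omega(\rho)-\log\det(r\rho)$$

on the positive definite matrices of trace 1. The second term is nonnegative and vanishes at $I/r$. Thus $F(I/r)-\min F\le t\Omega$.

The function $F$ is self-concordant. For such a function each damped Newton step lowers the value by an absolute constant, until the value is within 1 of the minimum (Nesterov & Nemirovskii, 1994). Starting from $I/r$, we therefore reach such a point $\hat\rho$ in $O(t\Omega)$ steps, each of which solves a linear system of order $r^2$.

To see that $\hat\rho$ will serve, mix a maximizer of $\omega$ with $I/r$, giving the latter weight $1/(2\Omega)$. The resulting matrix $\rho^\dagger$ satisfies

$$\omega(\rho^\dagger)\ge\max\omega-\tfrac12,\qquad-\log\det(r\rho^\dagger)\le r\log(2\Omega).$$

Hence $F(\hat\rho)\le F(\rho^\dagger)+1$ implies $\omega(\hat\rho)\ge\max\omega-1$.

In Theorem 1(b), $r$, $\kappa$ and $\lambda_r$ are bounded by powers of $N$. In Theorem 2(b) the calculation may be made with $\kappa=1$. The time is therefore polynomial, and the only data required are the numbers $\phi_m(x_i)$.

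## 7. LIMITS THAT HOLD FOR ALL ESTIMATORS

The examples of this section and the next have the same layout. The sample space contains a point $o$, whose indicator is $\phi_1$, and $B$ disjoint blocks, each carrying $d$ functions of the system. If $r>1+Bd$, the remaining functions are indicators of further points of probability zero. Each block has probability $p$, and $o$ has probability $1-Bp$. With $\lambda_m=m^{2s}$ it follows that

$$\Phi\le1+Bp\,r^{2s}.\tag{11}$$

**LEMMA.** *Let $y$ be a random vector of $T$ signs, no value of which has probability above $2^{-T}e^{0.01T}$. Given $y$, let the data have law $P_y$. Suppose that $\int(dP_y/dQ)^2dQ\le e^{0.15T}$ for all $y$ and one law $Q$. Then any guess at $y$ has probability at most $e^{-0.06T}$ of making no more than $T/8$ errors.*

*Proof.* If the data were drawn from $Q$ independently of $y$, Hoeffding's inequality would bound the probability by $\exp\{(0.01-\frac9{32})T\}$. The Cauchy–Schwarz inequality then bounds the true probability by $\exp\{\frac12(0.16-\frac9{32})T\}$. ∎

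**PROPOSITION 1.** *Let $d\ge2$, $Bp\le1$ and $Np\le d^3$. There is a real system with the above layout in which every estimator has risk at least $cBp/d$ at some mixture with the stated block probabilities. If $d=2$, that mixture is also the density of a real wave function.*

*Proof.* A block consists of the points $(j,l,\pm)$ with $1\le j<l\le d$. Its functions are

$$\phi_k(j,l,\pm)=(1_{k=j}\pm1_{k=l})/\{2(d-1)\}^{1/2}\qquad(k=1,\ldots,d),$$

which are orthonormal.

Call a symmetric matrix $Y$ *good* if it has zero diagonal, entries $\pm1$ elsewhere, and norm at most $8\sqrt d$. For $d\le64$ every such sign matrix is good. In general at least half of them are. For the norm is at most twice the maximum of $|u'Yu|$ over a net of $9^d$ unit vectors, and Hoeffding's inequality gives $\mathrm{pr}(|u'Yu|>4\sqrt d)\le2e^{-4d}$.

Put $\delta=1/(8\sqrt d)$. Choose a good $Y$ uniformly and independently for each block, and give that block the nonnegative definite matrix $(p/d)(I+\delta Y)$. Its density is

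$$f(j,l,\pm)=\frac{p(1\pm\delta Y_{jl})}{d(d-1)}.$$

There are $T=\frac12Bd(d-1)$ signs. Their distribution meets the condition of the lemma, since $2^B\le e^{0.01T}$ when $d>64$. Let $Q$ be the law of the sample when $\delta=0$. Then

$$\int(dP_y/dQ)^2dQ=(1+Bp\delta^2)^N\le e^{Bd^2/64}\le e^{T/16}.$$

Guess $Y_{jl}$ by comparing $\hat f(j,l,+)$ with $p/\{d(d-1)\}$. Each error contributes at least $p\delta^2/\{9d(d-1)\}$ to $h^2(\hat f,f)$. By the lemma there are more than $T/8$ errors with probability at least $1-e^{-0.06}$. The average risk is therefore at least $cBp/d$.

When $d=2$ the system spans all functions on each block, so $\sqrt f$ is itself a wave function. ∎

For Theorem 1(a) take $d=2$, $B=\lceil N^{1/(2s+1)}\rceil$, $r=2B+1$ and $Bp=r^{-2s}$. This also covers Theorem 1(b) when $s<\frac12$. When $s>\frac12$ take

$$B=1,\qquad d=\max(2,\lceil N^{1/(2s+3)}\rceil),\qquad r=d+1,\qquad p=r^{-2s}.$$

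In both cases $Np\le d^3$, and $\Phi\le2$ by (11). The quantity $Bp/d$ has the order asserted.

For Theorem 2(b) let $2\le d\le r-1$. Take $B=\lfloor(r-1)/d\rfloor\ge r/(3d)$ and $p=\min(1/B,d^3/N)$. The risk is at least $c\min(1/d,rd/N)$. Choose the permitted $d$ nearest to $(N/r)^{1/2}$.

## 8. LIMITS THAT HOLD IN POLYNOMIAL TIME

The example of §7 hides about $d^2$ independent signs in a block, and a single wave function cannot carry so many. We shall instead hide the signs in the system. One wave function will reveal them all, but finding it will amount to solving the clustering problem.

**PROPOSITION 2.** *Fix $\epsilon\in(0,1)$ and put $M=\lceil d^{2-\epsilon}\rceil$. Let $B,r,N,p$ be functions of $d$ computable in polynomial time, with $B,r,N$ bounded by a power of $d$, such that for large $d$*

$$Bp\le1,\qquad1+Bd\le r,\qquad Np\le Md.\tag{12}$$

*Suppose that a polynomial-time estimator has risk $o(Bp/d)$, uniformly over real systems of $r$ functions and real wave functions with $\gamma_1^2=1-Bp$. Then the clustering hypothesis is false.*

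*Proof. The test.* Choose a block $b_0$ uniformly at random and assign to it the vectors $w_1,\ldots,w_M$ that are to be tested. For each other block generate an independent clustered sample, with its own known direction $u$.

In each block draw independent fair signs $y_1,\ldots,y_M$ and put

$$v_j=(1+\delta y_j)^{1/2}w_j,\qquad\delta=(20d)^{-1/2}.\tag{13}$$

The points of the block are $j=1,\ldots,M$. Its $d$ functions are found by orthonormalizing the coordinates of $v_j$, regarded as functions of $j$. These are almost surely linearly independent, since $M\ge d$.

On a clustered block define

$$f(j)=p\,(u'v_j)^2\Big/\sum_l(u'v_l)^2,\tag{14}$$

and put $f(o)=1-Bp$. The function $j\mapsto u'v_j$ belongs to the span of the system. Hence, if all the blocks are clustered, $f$ is the density of a real wave function with $\gamma_1^2=1-Bp$.

The test cannot compute (14) on $b_0$. It uses instead the density $g$ that agrees with $f$ elsewhere and on $b_0$ is

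$$g(j)=\frac{p(1+\delta y_j)}{M(1+\delta\bar y)},\tag{15}$$

where $\bar y$ is the mean of the signs of that block.

It draws $N$ observations from $g$ and passes them, with the system, to the estimator. On $b_0$ it sets $\hat y_j=1$ if $\hat f(j)>p/M$, and $\hat y_j=-1$ otherwise. It declares the vectors clustered if $\hat y$ differs from $y$ in at most $M/8$ places. All this takes polynomial time.

*The unclustered case.* Condition on $b_0$ and on the other blocks. The guess $\hat y$ depends on $y$ only through the vectors $v_j$ of $b_0$ and the sample. Given $y$, these are independent, and $v_j$ is normal with covariance $(1+\delta y_j)I$.

Let $Q$ be their joint law with $\delta$ replaced by 0 on $b_0$. Each of the $dM$ normal coordinates contributes a factor $(1-\delta^2)^{-1/2}$ to $\int(dP_y/dQ)^2dQ$. Each observation contributes

$$1+\frac{p\delta^2(1-\bar y^2)}{(1+\delta\bar y)^2}\le1+2p\delta^2.$$

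By (12),

$$\int(dP_y/dQ)^2dQ\le\exp(dM\delta^2+2Np\delta^2)\le e^{0.15M}.$$

The lemma shows that the test errs with probability at most $e^{-0.06M}$.

*The clustered case.* We first compare $f$ with $g$. On $b_0$ let $\alpha_j=|u'v_j|$ and $\beta_j=(1+\delta y_j)^{1/2}$. Then

$$h^2(f,g)=p\,\Big\|\frac{\alpha}{\|\alpha\|}-\frac{\beta}{\|\beta\|}\Big\|^2\le\frac{4p\sum_j\beta_j^2(|u'w_j|-1)^2}{\sum_j\beta_j^2}.$$

By (3), $E(|u'w_j|-1)^2\le(1-\mu)^2+\sigma^2\le2\sigma^2$. The $w_j$ are independent of $y$, so

$$Eh^2(f,g)\le8p\sigma^2.\tag{16}$$

The total variation distance between samples of size $N$ from $f$ and from $g$ is at most $N^{1/2}h(f,g)$. By (12) and (16) its mean is at most $(8Md\sigma^2)^{1/2}=(8M/d^2)^{1/2}$, which tends to zero. We may therefore analyse the test as though its sample came from $f$.

In that experiment every block is generated in the same way. Thus $b_0$ is independent of the system, of $f$ and of the sample, and the expected loss within $b_0$ is a fraction $1/B$ of the whole:

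$$E\sum_{j\in b_0}\{\hat f(j)^{1/2}-f(j)^{1/2}\}^2=o(p/d).$$

By (16) the same is true with $g$ in place of $f$.

With probability tending to 1 we have $|\bar y|\le\frac12$. On this event

$$\frac{Mg(j)}p-1=\frac{\delta(y_j-\bar y)}{1+\delta\bar y}$$

has the sign of $y_j$ and modulus at least $\delta/3$. Consequently each $j$ with $\hat y_j\ne y_j$ has

$$\{\hat f(j)^{1/2}-g(j)^{1/2}\}^2\ge\frac{p\delta^2}{49M}=\frac{p}{980\,dM}.$$

The number of such $j$ is therefore $o(M)$ in probability, and the test is right with probability tending to 1. ∎

*Proof of Theorem 1(c).* Take

$$B=1,\qquad r=d+1,\qquad p=r^{-2s},\qquad N=\lfloor Md/p\rfloor.$$

Then (12) holds, and the densities in Proposition 2 belong to $\mathcal P_s$ by (11). The sample size is of order $d^{2s+3-\epsilon}$, while $Bp/d$ is of order $d^{-2s-1}$. Choose $\epsilon$ so small that

$$(2s+3-\epsilon)\Big(\frac{2s+1}{2s+3}+\eta\Big)>2s+1.$$

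An estimator with the stated risk would then satisfy the condition of Proposition 2. ∎

*Proof of Theorem 2(c).* If $q\ge3$, take $\epsilon<\min(1,\eta)$, $B=1$, $r=d+1$ and $p=Md/N$. Then (12) holds for large $d$. The supposed risk is at most $r^{2-\eta}/N=o(M/N)=o(Bp/d)$.

If $q<3$, take $\epsilon<\min(1,\eta,3-q)$ and $r=\lfloor(M/6)^{1/(q-1)}\rfloor$, which exceeds $d$ for large $d$. Put $B=\lfloor(r-1)/d\rfloor\ge r/(3d)$ and $p=1/B$. Then $Np\le6r^{q-1}d\le Md$. The supposed risk is at most

$$r^{-\eta-(q-1)/2}=O(d^{-\eta}M^{-1/2})=o(1/d)=o(Bp/d).$$

In both cases Proposition 2 applies. ∎

## 9. ESTIMATES THAT ARE SINGLE WAVE FUNCTIONS

We now prove Theorem 1(d). Given a list of triples from $\{1,\ldots,n\}$, it is NP-complete to decide whether some subset meets each triple exactly once (Garey & Johnson, 1979, problem LO4). Equivalently, one seeks signs $e_a$ with $1+e_a+e_b+e_c=0$ for every triple $(a,b,c)$.

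Use the point $o$ and one block. The block has points $a=0,\ldots,n$, further points $a'$ for $a=1,\ldots,n$, and one point for each triple. To $z\in\mathbb C^{n+1}$ attach the function whose values at these points are, respectively,

$$z_a,\qquad z_a+iz_0,\qquad z_0+z_a+z_b+z_c.$$

Orthonormalize this space of functions, so that $r=n+2$.

Put $p=r^{-2s}$ and $W=3n+1$. Let $f$ give probability $1-p$ to $o$, $p/W$ to each $a$, $2p/W$ to each $a'$, and 0 to each triple. We can sample from $f$ without knowing a solution. If a solution exists, the choice $z_0=1$, $z_a=e_a$ shows that $f\in\mathcal P_s$.

Suppose that one exists, and take $N=\lceil(nW/p)^{1/\eta}\rceil$. With probability tending to 1 the estimator returns a wave function with $h^2(\hat f,f)\le\theta^2p/W$, where $\theta=1/100$. On the block it is $(p/W)^{1/2}$ times the function attached to some $z$, and after a change of phase $z_0>0$. The three kinds of value above then have moduli within $\theta$ of $1$, $\sqrt2$ and $0$.

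From

$$|z_a+iz_0|^2=|z_a|^2+z_0^2+2z_0\,\mathrm{Im}\,z_a$$

we obtain $|\mathrm{Im}\,z_a|\le4\theta$. Thus $z_a$ is within $6\theta$ of the sign $e_a$ of its real part. For each triple the integer $1+e_a+e_b+e_c$ has modulus at most $20\theta$, and so is zero. The signs can be checked directly, so we have a randomized polynomial-time algorithm. ∎

## 10. CONTRAST WITH THE HERMITE SYSTEM

The products of the first $r$ Hermite functions span only $2r-1$ dimensions. In the systems used above for the slower rate, the products of the $d$ functions of a block span nearly $d^2$ dimensions. Those systems are made for the purpose, and they depend on $N$. The lower bounds therefore concern methods that accept a general system. They do not show that the Hermite calculations of Good & Gaskins, or calculations in any other one fixed system, are difficult or inefficient.

The two parts (c) depend on the clustering hypothesis, and they determine exponents only, not smaller factors. The reduction in Proposition 2 is itself unconditional. We do not know whether the hypothesis can be replaced by a worst-case assumption, or whether the gap persists when unlimited time may be spent on the system before the sample is seen.

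## APPENDIX A. Proof of inequality (10)

We use two known facts about Gaussian variables.

(i) If $Z$ is a standard normal vector and $F$ is Lipschitz, then

$$\log E\exp\Big[\inf_y\{F(y)+\tfrac12\|Z-y\|^2\}\Big]\le EF(Z)$$

(Bobkov & Götze, 1999). Take $F(y)=\sup_\Gamma(y'w_\Gamma-k_\Gamma)$, where the vectors $w_\Gamma$ are bounded and $k_\Gamma\ge0$. Then

$$\log E\exp\sup_\Gamma(Z'w_\Gamma-\tfrac12\|w_\Gamma\|^2-k_\Gamma)\le E\sup_\Gamma(Z'w_\Gamma-k_\Gamma).\tag{17}$$

(ii) Suppose that two separable Gaussian processes have the same mean function, and that the increments of the first have variances no greater than those of the second. Then the first has an expected supremum no greater than that of the second. This is the Sudakov–Fernique inequality; see Vitale (2000).

By Gram–Schmidt orthogonalization, every $\rho$ arises from an array $\Gamma=(\gamma_1,\ldots,\gamma_r)$ of vectors in $\mathbb C^r$ in which only the first $m$ components of $\gamma_m$ can be nonzero. We take the supremum in (9) over these arrays.

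For $m\in A$, round each of the $2m$ real coordinates of $\gamma_m$ towards zero to a multiple of $(m/N)^{1/2}$, and call the result $\bar\gamma_m$. For $m\notin A$ put $\bar\gamma_m=0$. Let $\tilde\gamma_m=\gamma_m-\bar\gamma_m$, and call the set of arrays with a given $\bar\Gamma$ a *cell*.

For $m\in A$ we have $\|\bar\gamma_m\|\le\|\gamma_m\|$ and $a_m\|\tilde\gamma_m\|^2\le2m$. Therefore

$$\tfrac14\kappa\Phi(\Gamma)\ge\tfrac14\kappa\Phi(\bar\Gamma)+\sum_ma_m\|\tilde\gamma_m\|^2-2\sum_{m\in A}m.\tag{18}$$

Fix a cell and put

$$Y=\sup\Big\{c_0\sum_iZ_iG(t_i)-\tfrac1{70}\sum_iG^2(t_i)-\sum_ma_m\|\tilde\gamma_m\|^2\Big\},$$

the supremum being over that cell. Apply (17) to the vectors with components $c_0G(t_i)/60$, noting that $\frac12(c_0/60)^2\le1/4200$. Then apply (ii), using $|G'|\le2$. This gives

$$60\log Ee^{Y/60}\le E\sup\Big\{2c_0\sum_iZ_it_i-\sum_ma_m\|\tilde\gamma_m\|^2\Big\}.\tag{19}$$

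The next step replaces the vector coefficients by scalars, and so removes the dependence on their length. Let $\xi$ be a standard complex normal vector, with $E\xi\xi^*=I$. For every $w\in\mathbb C^r$ we have the classical identities

$$\|w\|=2\pi^{-1/2}E|\xi^*w|,\qquad\|w\|^2=E|\xi^*w|^2.$$

Put $u_i=\sum_mv_{im}\xi^*\bar\gamma_m$, which is the same throughout the cell, and put $c_m=\xi^*\tilde\gamma_m$. The expression in braces in (19) is the mean over $\xi$ of

$$2\sqrt2\sum_iZ_i\Big|u_i+\sum_mv_{im}c_m\Big|-\sum_ma_m|c_m|^2.\tag{20}$$

Move the supremum inside this mean, and extend it to all $(c_1,\ldots,c_r)\in\mathbb C^r$.

Now fix $\xi$. Since $\big||a|-|b|\big|\le|a-b|$, fact (ii) allows us to replace (20) by

$$2\sqrt2\,\mathrm{Re}\sum_mc_m\sum_i\zeta_iv_{im}-\sum_ma_m|c_m|^2,$$

where the real and imaginary parts of the $\zeta_i$ are independent standard normal variables. The supremum of this expression is $2\sum_ma_m^{-1}|\sum_i\zeta_iv_{im}|^2$. Hence, for every cell,

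$$60\log Ee^{Y/60}\le U,\qquad U=4\sum_ma_m^{-1}\sum_i|v_{im}|^2.\tag{21}$$

By Jensen's inequality, (18) and (21),

$$E_ZX\le60\log E_Ze^{X/60}\le U+2\sum_{m\in A}m+60\log\sum_{\bar\Gamma}e^{-\kappa\Phi(\bar\Gamma)/240}.$$

The last sum is bounded by a product over the real coordinates. Since $\kappa\lambda_m m/N=1/\nu_m$, each of the $2m$ coordinates belonging to $m\in A$ contributes

$$\sum_{k=-\infty}^\infty e^{-k^2/(240\nu_m)}\le1+(240\pi\nu_m)^{1/2}\le29\nu_m^{1/2}.$$

This proves (10). ∎

## APPENDIX B. Polynomial tests for the clustering problem

This appendix is evidence for the hypothesis and is not used in any proof. The calculation is of the kind given by Mao & Wein (2021) and Davis et al. (2021).

Let $L_k$ be the projection of the likelihood ratio of the clustered to the unclustered case onto the polynomials of degree at most $k\le d/2$. Let $c_j$ be the mean of the $j$th orthonormal Hermite polynomial under the law (3). Then $c_0=1$, $c_2=0$, and $c_j=0$ for odd $j$. Cramér's bound for Hermite polynomials gives $c_j^2\le2$.

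If $b_l$ is the coefficient of $z^l$ in $(\sum_jc_j^2z^j)^M$, the Hermite expansion gives

$$\|L_k\|^2=\sum_{l\le k}b_l\,E(u_1'u_2)^l,$$

where $u_1$ and $u_2$ are independent uniform unit vectors. Only even $l$ occur, and $E(u_1'u_2)^l\le(k/d)^{l/2}$. Therefore

$$\|L_k\|^2\le(1+4k^2/d^2)^M\le\exp(4Mk^2/d^2).$$

For $M=\lceil d^{2-\epsilon}\rceil$ and $k=o(d^{\epsilon/2})$ this tends to 1. The mean of any polynomial statistic of such degree thus differs between the two cases by a vanishing fraction of its standard deviation in the unclustered case.

## REFERENCES

Baraud, Y. & Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46**, 3767–804.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahr. verw. Geb.* **65**, 181–237.

Bobkov, S. G. & Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163**, 1–28.

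Buhai, R.-D., Ding, J. & Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *Proc. Conf. Learning Theory.*

Candès, E. J., Strohmer, T. & Voroninski, V. (2013). PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.* **66**, 1241–74.

Chen, S., Gong, W., Haferkamp, J. & Quek, Y. (2025). Information-computation gaps in quantum learning via low-degree likelihood. arXiv:2505.22743.

Daniely, A., Linial, N. & Shalev-Shwartz, S. (2014). From average case complexity to improper learning complexity. *Proc. ACM Symp. Theory of Computing.*

Davis, D., Díaz, M. & Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

de Montricher, G. F., Tapia, R. A. & Thompson, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3**, 1329–48.

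Diakonikolas, I. & Kane, D. M. (2022). Non-Gaussian component analysis via lattice basis reduction. *Proc. Conf. Learning Theory.*

Eggermont, P. P. B. & LaRiccia, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27**, 1600–15.

Fickus, M., Mixon, D. G., Nelson, A. A. & Wang, Y. (2014). Phase retrieval from very few measurements. *Linear Algebra Appl.* **449**, 475–99.

Fushiki, T., Horiuchi, S. & Tsuchiya, T. (2006). A maximum likelihood approach to density estimation with semidefinite programming. *Neural Comput.* **18**, 2777–812.

Garey, M. R. & Johnson, D. S. (1979). *Computers and Intractability.* San Francisco: Freeman.

Ghosh, M., Jeronimo, F. G., Jones, C., Potechin, A. & Rajendran, G. (2020). Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *Proc. IEEE Symp. Foundations of Computer Science.*

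Good, I. J. & Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58**, 255–77.

Hradil, Z. (1997). Quantum-state estimation. *Phys. Rev. A* **55**, R1561–4.

Hsieh, J.-T. & Kothari, P. K. (2022). Algorithmic thresholds for refuting random polynomial systems. *Proc. ACM–SIAM Symp. Discrete Algorithms.*

Klonias, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10**, 811–24.

Kolmogorov, A. N. & Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**, 3–86.

Kozdoba, M., Perets, B. & Mannor, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.

Liang, T., Rakhlin, A. & Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. Conf. Learning Theory.*

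Mao, C. & Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Marteau-Ferey, U., Bach, F. & Rudi, A. (2020). Non-parametric models for non-negative functions. *Adv. Neural Inf. Process. Syst.* **33**.

Meiburg, A. (2023). Inapproximability of positive semidefinite permanents and quantum state tomography. *Algorithmica* **85**.

Nesterov, Y. & Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* Philadelphia: SIAM.

Nietner, A. (2023). Free fermion distributions are hard to learn. arXiv:2306.04731.

Rudi, A. & Ciliberto, C. (2021). PSD representations for effective probability models. arXiv:2106.16116.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* **128**, 3043–6.

Zadik, I., Song, M. J., Wein, A. S. & Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *Proc. Conf. Learning Theory.*

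*Some key words:* Computational complexity; Density estimation; Density matrices; Hellinger distance; Minimax rates; Penalized likelihood; Phase retrieval; Roughness penalties; Wave functions.
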